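# A Short Analysis of Double Adaptive Stochastic Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DASGrad, introduced by Gutierrez, Li, Challu and Dubrawski, combines AMSGrad with adaptive importance sampling. We give a short, self-contained proof of their regret theorem, for all sampling probabilities, step sizes and momentum schedules. We then derive the explicit bound for the optimal probabilities from one observation: the momentum lies in a box determined by the running maximum of the second moments. This replaces the longest part of earlier analyses and removes the hypothesis $\beta_1<\sqrt{\beta_2}$. The explicit bound printed in the original paper needs two corrections, and we give a counterexample for each.

## 1 Introduction and Motivation

Stochastic gradient descent can adapt to a problem through the geometry of its steps. AdaGrad [4, 8] rescales each coordinate using past gradients, Adam [6] does so with moving averages and adds momentum, and AMSGrad [10] keeps a running maximum of the second moments. The convex analyses of these methods all extend Zinkevich's argument for projected gradient descent [12].

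The method can also adapt through its choice of examples. Sampling in proportion to the gradient norms minimizes the variance of the importance weighted gradient [11]. Gutierrez et al. [1] joined the two kinds of adaptation in DASGrad. Their main result, Theorem 4, bounds the expected regret for arbitrary probabilities. Their Corollary 4.1 turns this into an explicit bound through five further lemmas.

In this paper we shorten that analysis. The theorem follows from one expansion of a square, used twice. These ingredients are classical and already appear in [1, 10], so the saving at this stage is modest. The main simplification is in the explicit bound. Earlier proofs unroll both moving averages and compare their geometric weights. We use only that the momentum is a convex combination of past gradients, all of which lie in one box.

The closest later work concerns AMSGrad. Phuong and Phong [9] found and repaired a gap in the telescoping step of [10]. Alacaoglu et al. [2] gave the simplest analysis we know, which allows constant momentum. It still compares the two moving averages, by a generalized Hölder inequality, and it assumes $\beta_1<\sqrt{\beta_2}$. The recent account in [5] retains this hypothesis. Liu et al. [7] analyze a different combination of Adam with adaptive sampling.

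## 2 Adaptive Gradient Methods

**Notation.** Powers, absolute values, maxima and inequalities of vectors are entrywise. We write $[n]=\{1,\dots,n\}$, and $\mathbb E_n$ and $\mathrm{Var}_n$ for the mean and variance over a uniform index $i\in[n]$. The symbol $\mathbb E$ averages over the whole run, and $\mathbb E_t$ conditions on the indices drawn before step $t$.

**Stochastic Optimization Framework.** Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $f_1,\dots,f_n$ be differentiable. Suppose that $f=\mathbb E_n[f_i]$ is convex and has a minimizer $\theta^*$ on $\Theta$. The expected regret is
$$R=\sum_{t=1}^T r_t,\qquad r_t=\mathbb E\,[f(\theta_t)-f(\theta^*)]\ge0 .$$
Where $D$ and $G$ appear, we assume $\|\theta-\theta'\|_\infty\le D$ and $\|\nabla f_i(\theta)\|_\infty\le G$ for all $\theta,\theta'\in\Theta$ and $i\in[n]$.

**Double Adaptive Methods.** Fix step sizes $\alpha_t>0$ and parameters $\beta_{1t},\beta_2\in[0,1)$, and put $\kappa=(1-\beta_2)^{-1/2}$.

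> **Algorithm 1: DASGrad [1].** Start from $\theta_1\in\Theta$, $m_0=v_0=0$ and $\hat v_0\ge0$. For $t=1,\dots,T$:
>
> 1. Choose a distribution $p_t$ on $[n]$ as a function of the past, and draw $i_t\sim p_t$.
> 2. Set $g_t=\nabla f_{i_t}(\theta_t)$ and $w_t=1/(n\,p_t^{(i_t)})$.
> 3. Set $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. Set $\hat v_t=\max(\hat v_{t-1},v_t)$, $\hat V_t=\mathrm{diag}(\hat v_t)$ and $A_t=\hat V_t^{1/2}/\alpha_t$.
> 5. Let $\theta_{t+1}$ be the point of $\Theta$ nearest to $\theta_t-w_tA_t^{-1}m_t$ in the norm $\|\cdot\|_t$.

As in [1], the matrices $\hat V_t$ are assumed positive definite, which is automatic if $\hat v_0>0$. The norm of step $t$ and its dual are
$$\|x\|_t^2=\langle x,A_tx\rangle=\frac{\|\hat V_t^{1/4}x\|_2^2}{\alpha_t},\qquad 
\|u\|_{t*}^2=\langle u,A_t^{-1}u\rangle=\alpha_t\|\hat V_t^{-1/4}u\|_2^2 .$$

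We write $m_t^{(i)}$ and $\hat V_t^{(i)}$ for the values that step $t$ would produce if $i_t=i$. We require $p_t^{(i)}>0$ whenever $m_t^{(i)}\ne0$, so all the strictly positive distributions of [1] are allowed. The *optimal probabilities* are
$$\hat p_t^{(i)}\propto s_t^{(i)}:=\big\|(\hat V_t^{(i)})^{-1/4}m_t^{(i)}\big\|_2,$$
taken to be uniform if every $s_t^{(i)}$ vanishes. Uniform probabilities give $w_t=1$, which is AMSGrad.

## 3 Convergence Analysis

We state the general bound first and then specialize it. The proofs are in the Appendix.

### 3.1 Convergence of Double Adaptive Methods

Put $x_t=\theta_t-\theta^*$. Following [1], we distinguish a potential, an error and a moving average component:
$$P_t=\|x_t\|_t^2-\|x_{t+1}\|_t^2,\qquad Q_t=w_t^2\|m_t\|_{t*}^2,\qquad M_t=\|m_{t-1}\|_{t*}^2+\|x_t\|_t^2 .$$

**Theorem 1.** *For any choice of probabilities, every step of DASGrad satisfies*
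$$2(1-\beta_{1t})\,r_t\le\mathbb E\,[P_t+Q_t+\beta_{1t}M_t],\tag{1}$$
*and the last term may be omitted when $t=1$. Consequently,*
$$\begin{aligned}
R\le{}&\sum_{t=1}^T\frac{\alpha_t}{2(1-\beta_{1t})}\,\mathbb E\big[w_t^2\|\hat V_t^{-1/4}m_t\|_2^2\big]\\
&+\sum_{t=1}^T\frac{1}{2\alpha_t(1-\beta_{1t})}\,\mathbb E\big[\|\hat V_t^{1/4}(\theta_t-\theta^*)\|_2^2-\|\hat V_t^{1/4}(\theta_{t+1}-\theta^*)\|_2^2\big]\\
&+\sum_{t=1}^T\frac{\alpha_t\beta_{1t}}{2(1-\beta_{1t})}\,\mathbb E\|\hat V_t^{-1/4}m_{t-1}\|_2^2
+\sum_{t=1}^T\frac{\beta_{1t}}{2\alpha_t(1-\beta_{1t})}\,\mathbb E\|\hat V_t^{1/4}(\theta_t-\theta^*)\|_2^2 .
\end{aligned}\tag{2}$$

Inequality (2) is Theorem 4 of [1], with the expectations of its last two random terms written out. The proof uses neither $D$ nor $G$, and it works for any rule that produces positive definite matrices $\hat V_t$. It therefore covers Theorems 1–3 of [1] as well. In the last two sums, $\hat V_t$ may even be replaced by another positive definite matrix, such as $\mathbb E_n[\hat V_t^{(i)}]$.

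For the explicit bound, let $\bar g_{t,h}=\mathbb E_n|\partial_hf_i(\theta_t)|$ and $\bar g_{1:T,h}=(\bar g_{1,h},\dots,\bar g_{T,h})$.

**Corollary 1.1.** *Let $\alpha_t=\alpha/\sqrt t$ and $\beta_{1t}\le\beta_1<1$. With the optimal probabilities,*
$$\begin{aligned}
R\le\frac1{2(1-\beta_1)}\,\mathbb E\Big[\;&\alpha\kappa\sqrt{1+\log T}\sum_{h=1}^d\|\bar g_{1:T,h}\|_2-\sum_{t=1}^T\alpha_t\mathrm{Var}_n\big(s_t^{(i)}\big)+\frac{D^2\sqrt T}{\alpha}\|\hat v_T^{1/4}\|_2^2\\
&+2\kappa dG\sum_{t=2}^T\alpha_t\beta_{1t}+\frac{D^2}{\alpha}\sum_{t=2}^T\sqrt t\,\beta_{1t}\|\hat v_t^{1/4}\|_2^2\;\Big].
\end{aligned}\tag{3}$$
*With uniform probabilities, the same bound holds without the variance term.*

No relation between $\beta_1$ and $\beta_2$ is needed, and the schedule $\beta_{1t}$ need not be monotone. Since $\hat v_t\le\max(\hat v_0,G^2)$, the bound is $O(\sqrt{T\log T})$ when $\beta_{1t}\le\beta_1/t$.

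### 3.2 Convergence of Adaptive Moments Methods

The observation behind Corollary 1.1 also simplifies the online analysis of AMSGrad with constant momentum.

**Theorem 2.** *Run steps 3–5 of Algorithm 1 on arbitrary vectors $g_t$, with $w_t=1$, $\alpha_t=\alpha/\sqrt t$ and $\beta_{1t}=\beta_1$. For all $\beta_1,\beta_2\in[0,1)$ and all $\theta\in\Theta$,*
$$\sum_{t=1}^T\langle g_t,\theta_t-\theta\rangle\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\|\hat v_T^{1/4}\|_2^2+\frac{\alpha\kappa(1+\beta_1)}{1-\beta_1}\sum_{h=1}^d\|g_{1:T,h}\|_2 .$$

Theorem 1 of [2] has the same first term. It assumes $\beta_1^2<\beta_2$, and its second coefficient is $\alpha\kappa\sqrt{(1+\log T)/(1-\beta_1^2/\beta_2)}$, which can be smaller than ours for moderate $T$. Its authors asked whether the logarithm can be removed while keeping the same dependence on the gradients. Theorem 2 shows that it can.

## 4 Comparison of Bounds

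Corollary 4.1 of [1] assumes $\beta_{1t}\le\beta_{11}=\beta_1$ and $\gamma=\beta_1/\sqrt{\beta_2}<1$. In our notation it asserts
$$\begin{aligned}
R\le{}&\frac{\alpha\kappa\sqrt{1+\log T}}{2(1-\beta_1)^2(1-\gamma)}\sum_{h=1}^d\|\bar g_{1:T,h}\|_2-\sum_{t=1}^T\mathrm{Var}_n\big(\|(\hat V_t^{(i)})^{1/4}m_t^{(i)}\|_2\big)+\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\mathbb E\|\hat v_T^{1/4}\|_2^2\\
&+\frac{\alpha\kappa dG}{2\alpha(1-\beta_1)^3(1-\gamma)}+\frac{D^2}{2\alpha(1-\beta_1)}\sum_{t=1}^T\sqrt t\,\beta_1^{T-t}\|\hat v_t^{1/4}\|_2^2 .
\end{aligned}\tag{4}$$
The exponent $1/4$ in the variance appears to be a misprint for $-1/4$. There are also two substantive differences from (3). The factor $\beta_1^{T-t}$ stands in place of $\beta_{1t}$, and the variances are not multiplied by the step sizes. The positive terms of (4) are $O(\sqrt{T\log T})$ uniformly over all runs, so the next result shows that each difference makes (4) false.

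**Theorem 3.** *Let $\Theta=[0,1]$, $\theta_1=1$, $\hat v_0=0$, $\alpha_t=\alpha/\sqrt t$ and $\beta_2\in(1/4,1)$, and use the optimal probabilities. Both examples below satisfy the hypotheses of (4).*

*(a) If $f_1(\theta)=f_2(\theta)=\theta$, $f_3(\theta)=-\theta$ and $\beta_{1t}=1/2$, then $R\ge T/30$. Hence (4) fails for large $T$, even with its variance term deleted.*

*(b) If $f_1(\theta)=\theta$, $f_2(\theta)=2\theta$ and $\beta_{1t}=0$, then the right side of (4) tends to $-\infty$, with either exponent in the variance.*

Corollary 1.1 retains the rest of (4). The derivation in [1, Appendix D] uses $\beta_{1t}\le\beta_1^{T-t}$ without assuming it. If this inequality is assumed for $2\le t\le T$, then
$$\sum_{t=2}^T\beta_{1t}\le\beta_1+\frac{\beta_1}{1-\beta_1}\le\frac{2\beta_1}{1-\beta_1}\le\frac1{2(1-\beta_1)^2}.$$
The fourth term of (3) is then at most $\alpha\kappa dG/(2(1-\beta_1)^3)$. This is at most the fourth term of (4) when $\alpha\le1$, and for all $\alpha$ if the $\alpha$ printed in its denominator is dropped. Each of the other three positive terms of (3) is at most the expectation of its counterpart in (4).

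## 5 Discussion

**The error component.** The proofs in [1, 9, 10] expand $m_t$ and $v_t$ as sums over past gradients and apply Cauchy–Schwarz. They then compare the weights term by term, exchange a double sum and sum a geometric series in $\gamma$. The proof in [2] refines this comparison. Lemma 1 in the Appendix, whose proof takes two sentences, makes the comparison unnecessary. It is similar in spirit to Kingma and Ba's remark that a maximum in the denominator bounds the steps of AdaMax [6].

**The potential component.** Dividing (1) by $1-\beta_{1t}$ puts varying weights on the $P_t$, which can have either sign. Replacing these weights by $1/(1-\beta_1)$ is the gap identified in [9], and it also occurs in [1, Appendix D]. We make the replacement on the left side of (1), where $r_t\ge0$ justifies it. This step relies on the objective being the same at every round.

**Placement of the weights.** Theorem 3(a) is possible because DASGrad stores unweighted gradients in $m_t$, so the momentum inherits the bias of the sampling. Liu et al. [7] instead feed $w_tg_t$ into both moving averages. With that placement, Theorem 2 applies to the unbiased vectors $w_tg_t$. It gives expected regret $O(\sqrt T)$ with constant momentum whenever the weights are bounded.

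## 6 Conclusion

The regret theorem for DASGrad is a one-step inequality obtained by expanding a square. Its explicit form needs only the sign of the instantaneous regret, a telescoping sum and a box that contains the momentum. Optimal sampling lowers the bound by a sum of variances weighted by the step sizes, but it does not guarantee convergence when the momentum parameter is constant.

## Appendix

### A PROOF OF THEOREM 1

Projection onto $\Theta$ does not increase the distance to any $\theta\in\Theta$. Indeed, the projection $y$ of $z$ satisfies the optimality condition $\langle z-y,A_t(y-\theta)\rangle\ge0$, and so $\|z-\theta\|_t\ge\|y-\theta\|_t$.

Now consider the expansion
$$\|x_t-A_t^{-1}u\|_t^2=\|x_t\|_t^2+\|u\|_{t*}^2-2\langle u,x_t\rangle .$$
Its left side is at least $\|x_{t+1}\|_t^2$ for $u=w_tm_t$, and at least $0$ for $u=-m_{t-1}$. That is,
$$P_t+Q_t\ge2\langle w_tm_t,x_t\rangle,\qquad M_t\ge-2\langle m_{t-1},x_t\rangle .\tag{5}$$
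Both $x_t$ and $m_{t-1}$ are determined by the past, and
$$\mathbb E_t[w_tm_t]=\mathbb E_n[m_t^{(i)}]=\beta_{1t}m_{t-1}+(1-\beta_{1t})\nabla f(\theta_t).$$
The terms in $m_{t-1}$ therefore cancel, and convexity gives
$$\mathbb E_t[P_t+Q_t+\beta_{1t}M_t]\ge2(1-\beta_{1t})\langle\nabla f(\theta_t),x_t\rangle\ge2(1-\beta_{1t})\big(f(\theta_t)-f(\theta^*)\big).$$
Taking expectations proves (1). The term $M_1$ is not needed because $m_0=0$. Dividing by $2(1-\beta_{1t})$ and summing proves (2). ∎

### B PROOF OF COROLLARY 1.1

**Lemma 1.** *For any gradients $g_1,\dots,g_t$, each $u\in\{m_0,\dots,m_t\}$ satisfies $|u|\le\kappa\sqrt{\hat v_t}$. Hence $\|\hat V_t^{-1/4}u\|_2^2=\sum_h u_h^2/\sqrt{\hat v_{t,h}}\le\kappa\|u\|_1$.*

*Proof.* For $\tau\le t$ we have $\hat v_t\ge v_\tau\ge(1-\beta_2)g_\tau^2$, so the box $\{u:|u|\le\kappa\sqrt{\hat v_t}\}$ contains $0,g_1,\dots,g_t$. Each of $m_0,\dots,m_t$ is a convex combination of these points. ∎

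The same convex combination shows that $\|m_t\|_1\le dG$. Since $r_t\ge0$ and $\beta_{1t}\le\beta_1$, summing (1) gives
$$2(1-\beta_1)R\le\mathbb E\Big[\sum_{t=1}^TP_t+\sum_{t=1}^TQ_t+\sum_{t=2}^T\beta_{1t}M_t\Big].\tag{6}$$

*Potential.* Put $A_0=0$. The diagonal matrices $A_t$ are nondecreasing, and $\operatorname{tr}A_t=\sqrt t\,\|\hat v_t^{1/4}\|_2^2/\alpha$. Thus
$$\sum_{t=1}^TP_t\le\sum_{t=1}^T\langle x_t,(A_t-A_{t-1})x_t\rangle\le D^2\operatorname{tr}A_T .\tag{7}$$

*Error.* We have $\mathbb E_tQ_t=\alpha_t\sum_i(s_t^{(i)})^2/(n^2p_t^{(i)})$, where the sum runs over the support of $p_t$. For uniform probabilities this equals $\alpha_t\mathbb E_n[(s_t^{(i)})^2]$. For the optimal probabilities it equals
$$\alpha_t\big(\mathbb E_ns_t^{(i)}\big)^2=\alpha_t\mathbb E_n\big[(s_t^{(i)})^2\big]-\alpha_t\mathrm{Var}_n\big(s_t^{(i)}\big).$$
Lemma 1, applied to each possible value of $i_t$, gives
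$$\mathbb E_n\big[(s_t^{(i)})^2\big]\le\kappa\,\mathbb E_n\|m_t^{(i)}\|_1\le\kappa\sum_{h=1}^d\bar g_{t,h}+\kappa\beta_{1t}\|m_{t-1}\|_1 .$$
The last term vanishes for $t=1$ and is at most $\kappa\beta_{1t}dG$ afterwards. By Cauchy–Schwarz, $\sum_t\alpha_t\bar g_{t,h}\le\alpha\sqrt{1+\log T}\,\|\bar g_{1:T,h}\|_2$.

*Moving average.* Lemma 1 gives $M_t\le\alpha_t\kappa dG+D^2\operatorname{tr}A_t$.

Substituting the three estimates into (6) gives (3). ∎

### C PROOF OF THEOREM 2

Put $x_t=\theta_t-\theta$, $B=D^2\operatorname{tr}A_T$ and $Q=\sum_{t=1}^TQ_t$. Inequalities (5) and (7) remain valid, because they used only that $\theta^*\in\Theta$.

We use the summation by parts of Alacaoglu et al. [2]. With $\lambda=\beta_1/(1-\beta_1)$ we have $g_t=m_t+\lambda(m_t-m_{t-1})$, so
$$\sum_{t=1}^T\langle g_t,x_t\rangle=\sum_{t=1}^T\langle m_t,x_t\rangle+\lambda\sum_{t=1}^{T-1}\langle m_t,\theta_t-\theta_{t+1}\rangle+\lambda\langle m_T,x_T\rangle .$$
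The first sum on the right is at most $(B+Q)/2$, by (5) and (7). Projection does not increase the distance to $\theta_t$, so $\|\theta_t-\theta_{t+1}\|_t\le\|m_t\|_{t*}$, and hence $\langle m_t,\theta_t-\theta_{t+1}\rangle\le Q_t$. Finally, $2\langle m_T,x_T\rangle\le Q_T+\|x_T\|_T^2\le Q_T+B$. Together these give
$$\sum_{t=1}^T\langle g_t,x_t\rangle\le\frac{B+(1+\beta_1)Q}{2(1-\beta_1)} .$$

To bound $Q$, fix a coordinate $h$ and let $S_t=\sum_{\tau\le t}m_{\tau,h}^2$. Lemma 1 gives $S_t\le\kappa^2t\,\hat v_{t,h}$, so the square root telescoping of [3, 4] applies:
$$m_{t,h}^2=S_t-S_{t-1}\le2\sqrt{S_t}\,\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)\le2\kappa\sqrt{t\,\hat v_{t,h}}\,\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big).$$
Coordinate $h$ therefore contributes $\alpha\sum_tm_{t,h}^2/\sqrt{t\,\hat v_{t,h}}\le2\alpha\kappa\sqrt{S_T}$ to $Q$. Summing the convexity inequality $m_{t,h}^2\le\beta_1m_{t-1,h}^2+(1-\beta_1)g_{t,h}^2$ over $t$ gives $S_T\le\|g_{1:T,h}\|_2^2$. Thus $Q\le2\alpha\kappa\sum_h\|g_{1:T,h}\|_2$, which proves the theorem. ∎

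### D PROOF OF THEOREM 3

(a) Here $f(\theta)=\theta/3$ and $\theta^*=0$. Every squared gradient equals $1$, so $\hat v_t^{(i)}$ does not depend on $i$, and $\hat p_t^{(i)}\propto|m_t^{(i)}|$. These probabilities are strictly positive because $|m_{t-1}|<1$.

Suppose that index $3$ was drawn at every step before $t$. Then $m_{t-1}=-1+2^{1-t}$, and so
$$m_t^{(1)}=m_t^{(2)}=2^{-t},\qquad m_t^{(3)}=-1+2^{-t},\qquad \hat p_t^{(3)}=\frac{2^t-1}{2^t+1}\ge1-2^{1-t}.$$
The probability that index $3$ is drawn at every step is therefore at least
$$\frac13\cdot\frac35\cdot\Big(1-\sum_{t\ge3}2^{1-t}\Big)=\frac1{10}.$$
On this event $m_t<0$ for all $t\ge1$, so the iterate stays at $1$, where $f(\theta_t)-f(\theta^*)=1/3$. Off the event this difference is nonnegative. Hence $R\ge T/30$.

(b) Here $m_t^{(i)}=i$ for $i=1,2$, and on every run
$$1-\beta_2\le\hat v_t^{(1)}\le\hat v_t^{(2)}\le\min\big(4,\,4\hat v_t^{(1)}\big).$$
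It follows that
$$2(\hat v_t^{(2)})^{1/4}-(\hat v_t^{(1)})^{1/4}\ge(1-\beta_2)^{1/4},\qquad 
2(\hat v_t^{(2)})^{-1/4}-(\hat v_t^{(1)})^{-1/4}\ge\frac{\sqrt2-1}{\sqrt2}.$$
The variance of two equally likely numbers is a quarter of their squared difference. With either exponent, (4) thus subtracts at least $cT$ for a constant $c>0$, while its positive terms are $O(\sqrt{T\log T})$. Its right side tends to $-\infty$, whereas $R\ge0$. ∎
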